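# Estimating Crash Modification Factors under Arbitrary Site Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before-after studies of crash counts face two kinds of site selection. Difference-in-differences (DID) allows selection on the unobserved risk of a site, and the Empirical Bayes method allows selection on its observed crash record. In general, neither allows both. We show that in the mixed Poisson crash model with a multiplicative treatment effect, no assumption on selection is needed. Two periods identify the crash modification factor and the time trend for every risk distribution and every selection rule, even without overlap. With $N$ sites, the minimax rate of estimation is exactly $(\log\log N)^2/\log N$, and it is $1/\log N$ in the negative binomial model. If it is known which group is riskier, and risk has a bounded fourth moment, the rate becomes $N^{-1/4}$. Locally, the root-$N$ rate is attainable under every selection rule except random assignment. For monotone selection, we give a closed-form double-robust estimator that adjusts for covariates.

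## 1 Introduction

Difference-in-differences (DID) evaluates a treatment by comparing the change in the treated group with the change in a control group. Li and Li (2019) brought this design to traffic safety research, where the outcome is a crash count and the target is the crash modification factor (CMF). They combined negative binomial regression with the weighting method of Abadie (2005) into a double-robust estimator; see also Sant'Anna and Zhao (2020). That estimator protects against a wrong working model, but it relies on the parallel trend assumption.

Whether trends are parallel depends on how the sites were chosen. An agency may treat a site because an inspection shows it to be dangerous, or because it recently had many crashes. The first reason creates unmeasured confounding, which DID is designed to remove. The second creates regression to the mean, which the Empirical Bayes (EB) method is designed to remove (Hauer, 1997; Davis, 2000). Robbins and Zhang (1991) likewise estimated a multiplicative Poisson effect when the before count determines the allocation. When both reasons operate, parallel trend generally fails (Ghanem et al., 2022). Ding and Li (2019) showed that, under two testable conditions, DID and lagged-outcome adjustment bracket the effect if one of them is valid. They noted that this does not locate the effect when neither is.

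Recent methods handle both kinds of selection by using more periods. Ishimaru (2026) needs at least three periods, overlap and completeness conditions, and Zhang (2026) needs a long panel. Both allow more general outcome models than ours. Kivva et al. (2023) use two periods in a linear model with a non-Gaussian confounder, but the before outcome may not affect treatment.

The closest work concerns panel models with feedback. The moment condition of Chamberlain (1992) and Wooldridge (1997) gives one equation in our design, which has two unknowns: the trend and the effect. Bonhomme et al. (2025) characterized all moment conditions that are robust to heterogeneity and feedback, and constructed such conditions for Poisson outcomes. Whether these conditions identify the parameter must be settled model by model, as they did for a duration model. With binary outcomes, identification typically fails (Bonhomme et al., 2023).

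In this paper, we ask how much the crash model alone reveals about the CMF when nothing is known about site selection. We prove that it always identifies the CMF, and we determine the global and local minimax rates. To our knowledge, both the identification result and the rates are new.

Section 2 gives the model and the results. Section 3 compares the methods in an example that can be solved exactly. Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Causal Inference under Arbitrary Site Selection

### 2.1 Causal Estimands

We observe $N$ independent and identically distributed sites. Each has covariates $X$, a before count $Y$, a treatment indicator $G\in\{0,1\}$ and an after count $Z$. Treatment is applied between the two periods. Assuming no interference, $Z=Z(G)$, where $Z(0)$ and $Z(1)$ are the potential after counts. With $\theta_g=\mathbb E[Z(g)\mid G=1]$, the estimands of Li and Li (2019) are the CMF and the crash frequency difference,
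$$\tau_{\rm CMF}=\theta_1/\theta_0,\qquad \tau_{\rm CFD}=\theta_1-\theta_0 .$$

### 2.2 Assumptions

Let $\lambda\ge0$ be the unobserved *risk* of a site, that is, its expected before count.

**Assumption 1** (Crash model). *For unknown positive functions $\rho_0$ and $\rho_1$,*
$$Y\mid\lambda,X\sim{\rm Poisson}(\lambda),\qquad Z(g)\mid\lambda,X,Y,G\sim{\rm Poisson}\{\rho_g(X)\lambda\},\quad g=0,1 .$$

**Assumption 2** (Both groups are at risk). *$\Pr(G=g,\lambda>0\mid X)>0$ for $g=0,1$.*

Here $\rho_0$ is the time trend and $\tau=\rho_1/\rho_0$ is the conditional CMF. The distribution $F$ of the risk is unrestricted. A gamma distribution gives negative binomial before counts and the usual EB model.

The *selection rule* $e(\lambda,y)=\Pr(G=1\mid\lambda,Y=y)$ is also unrestricted, and both $F$ and $e$ may vary with $X$. For example, the agency may treat exactly those sites whose risk or crash record exceeds a threshold.

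Assumption 1 and parallel trend are not nested. The former restricts the counts and the form of the effect, and leaves selection free. Until Section 2.6 we work within one covariate stratum and omit $X$, so that $\tau_{\rm CMF}=\tau$.

### 2.3 Extant Methods: Differencing and Empirical Bayes

Suppose $\mathbb E\lambda<\infty$, and let $s=\mathbb E[\lambda G]/\mathbb E\lambda$ be the treated share of the total risk. Assumption 1 gives
$$\tau=\frac{\mathbb E[ZG]}{\mathbb E[Z(1-G)]}\cdot\frac{1-s}{s}. \tag{1}$$
Since $\mathbb E\lambda=\mathbb EY$, the only unobserved quantity is $\mathbb E[\lambda G]$. DID on the ratio scale replaces it by $\mathbb E[YG]$, which is correct if $e$ depends only on $\lambda$. EB replaces it by $\mathbb E[\mathbb E(\lambda\mid Y)G]$, which is correct if $e$ depends only on $y$.

### 2.4 Identification

Neither restriction is needed.

**Proposition 1.** *Under Assumptions 1 and 2, the distribution of $(Y,G,Z)$ determines $(\rho_0,\rho_1)$, for every risk distribution and every selection rule.*

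Applied given $X$, this identifies $\tau(X)$. It therefore identifies $\theta_0=\mathbb E[Z/\tau(X)\mid G=1]$, and both estimands whenever the means are finite.

The idea is as follows. A second explanation of the data must scale up the risks in one group and scale them down in the other, without changing the joint law of $(\lambda,Y)$. For a suitable real $\omega$, this multiplies $\lambda^{i\omega}$ by the same constant in both groups. The mean of $\lambda^{i\omega}$ must then vanish given every positive before count, which the Poisson model does not permit.

### 2.5 Minimax Estimation

For $M\ge2$, let $\mathcal P_M$ be the set of distributions generated by Assumption 1 with
$$\rho_g\in[1/M,M],\qquad \Pr(G=g,\ 1/M\le\lambda\le M)\ge1/M,\qquad g=0,1 .$$
No tail or smoothness condition is imposed. Every distribution satisfying Assumptions 1 and 2 belongs to some $\mathcal P_M$.

For a candidate value $r=(r_0,r_1)$ of $\rho$ and integers $y\ge0$, $k\ge1$, define
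$$D_{yk}(r)=\mathbb E\left[1(Y=y)\binom Zk r_G^{-k}-\binom{y+k}{k}1(Y=y+k)\right].$$
The Poisson factorial moments and the identity of Robbins (1956) give
$$D_{yk}(r)=\frac1{k!}\,\mathbb E\big[1(Y=y)(\lambda'^k-\lambda^k)\big],\qquad \lambda'=\lambda\rho_G/r_G . \tag{2}$$
Thus $D_{yk}(\rho)=0$. These are moment conditions of the type characterized by Bonhomme et al. (2025), and we claim no novelty for them. Put
$$Q(r)=\sum_{y\ge0,\,k\ge1}w^{y+k}|D_{yk}(r)|,\qquad w=1/(12M^2).$$
The sample version $\hat Q$ is a finite sum. Let $\hat r$ minimize $\hat Q$ over $[1/M,M]^2$, and set $\hat\tau=\hat r_1/\hat r_0$.

For a class $\mathcal P$, write $R_N(\mathcal P)=\inf_{\tilde\tau}\sup_{P\in\mathcal P}\mathbb E_P|\tilde\tau-\tau(P)|$, where the infimum is over all estimators. The symbol $\asymp$ denotes equality up to constant factors for large $N$.

**Proposition 2.** *(a) For every sufficiently large $M$,*
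$$R_N(\mathcal P_M)\asymp\frac{(\log\log N)^2}{\log N}.$$
*(b) Fix a gamma distribution $F$, and let $\mathcal P_{M,F}$ be the part of $\mathcal P_M$ with $\lambda\sim F$. For every sufficiently large $M$,*
$$R_N(\mathcal P_{M,F})\asymp\frac1{\log N}.$$
*This rate is unchanged if we also require $1/3\le e\le2/3$.*

*The estimator $\hat\tau$ attains both rates.*

So uniformly consistent estimation is possible, but it is slow, even with a known negative binomial model and strong overlap. The lower bounds use two populations that both look like a randomized trial of a useless treatment. In one, the treatment helps and goes to slightly riskier sites. In the other, it harms and goes to slightly safer sites.

Near a fixed distribution, much faster rates are possible. Call selection *random* if $G$ is independent of $(\lambda,Y)$ given $\lambda>0$. Let $H(P,P')^2=\sum(\sqrt p-\sqrt{p'})^2$ define the Hellinger distance between two laws of $(Y,G,Z)$.

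**Proposition 3.** *(a) If selection is not random under $P\in\mathcal P_M$, then $\mathbb E_{P'}|\hat\tau-\tau(P')|=O(N^{-1/2})$ uniformly over $P'$ in a fixed Hellinger neighborhood of $P$ in $\mathcal P_M$.*

*(b) If selection is random under $P\in\mathcal P_{M/2}$, and $\mathbb Ee^{t\lambda}<\infty$ for some $t>0$, then*
$$R_N\big(\{P'\in\mathcal P_M:H(P,P')\le N^{-1/2}\}\big)\asymp N^{-1/4},$$
*and $\hat\tau$ attains this rate.*

Random assignment is thus the only singular selection rule. An analyst who knows that assignment was random can estimate $\tau$ at the root-$N$ rate. The data, however, can confirm randomization only up to confounding of order $N^{-1/4}$. The same rate, together with an ambiguity of sign, occurs in parametric models with singular information (Rotnitzky et al., 2000).

In our problem, an unknown sign is also the source of the logarithmic rates. Define
$$\kappa=\frac{\mathbb E[\lambda^2\mid G=1]}{\mathbb E[\lambda\mid G=1]}-\frac{\mathbb E[\lambda^2\mid G=0]}{\mathbb E[\lambda\mid G=0]} .$$
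The condition $\kappa\ge0$ says that treated sites are at least as risky on a risk-weighted average. It holds whenever $\Pr(G=1\mid\lambda)$ is nondecreasing. Define also the observable quantities
$$k_*=\frac{\mathbb E[Y(Y-1)]}{(\mathbb EY)^2},\qquad k_g=\frac{\mathbb E[Z(Z-1)1(G=g)]}{\{\mathbb E[Z1(G=g)]\}^2},\qquad \Delta=k_*(k_0+k_1)-k_0k_1 .$$

**Proposition 4.** *Under Assumptions 1 and 2, if $\mathbb E\lambda^2<\infty$, then $\Delta=(\kappa/\mathbb E\lambda)^2$ and*
$$\tau=\frac{\mathbb E[ZG]}{\mathbb E[Z(1-G)]}\cdot\frac{k_1-{\rm sign}(\kappa)\sqrt\Delta}{k_0+{\rm sign}(\kappa)\sqrt\Delta}. \tag{3}$$
*For $M\ge4$, let $\mathcal P_M^+$ be the part of $\mathcal P_M$ with $\kappa\ge0$ and $\mathbb E\lambda^4\le M$. Let $\hat\tau^+$ be the sample version of (3), computed with a positive sign and $\max(\hat\Delta,0)$, truncated to $[M^{-2},M^2]$, and set to $1$ if undefined. Then, uniformly over $\mathcal P_M^+$,*
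$$\mathbb E|\hat\tau^+-\tau|\le C\min\{N^{-1/4},\ N^{-1/2}/\kappa\}.$$
*Moreover, $R_N(\mathcal P_M^+)\asymp N^{-1/4}$.*

The improvement comes from the sign. A moment bound alone cannot give a polynomial rate, because the gamma distribution in Proposition 2(b) has all moments.

### 2.6 Double-Robust Estimation

We now restore the covariates. Suppose the CMF is a constant $\tau$, while the trend $\rho_0(X)$ is arbitrary. With $\mu(X)=\mathbb E[Y\mid X]$, define
$$m(X)=\frac{\mathbb E[Y(Y-1)\mid X]}{\mu(X)},\qquad v_g(X)=\frac{\mathbb E[Z1(G=g)\mid X]}{\mu(X)} .$$
A negative binomial regression for the before counts, with dispersion $\phi$, gives $m=\mu(1+1/\phi)$. The functions $v_g$ are ratios of after to before crash frequencies. Let
$$\varphi_g(m,v_g)=1(G=g)Z\{Y-m(X)\}-v_g(X)Y\{Y-1-m(X)\}.$$
Writing $\varphi_{gi}$ for its value at site $i$, we propose
$$\hat\tau^{\rm dr}=-\frac{\sum_{i=1}^N\varphi_{1i}(\hat m,\hat v_1)}{\sum_{i=1}^N\varphi_{0i}(\hat m,\hat v_0)} . \tag{4}$$
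The nuisance estimates are cross-fitted over a fixed number of folds (Chernozhukov et al., 2018). The strength of selection is measured by $\Gamma=\mathbb E[\rho_0(X)\lambda G\{Y-m(X)\}]$.

**Proposition 5.** *Suppose Assumptions 1 and 2 hold with constant $\tau$, that $\mathbb E\lambda^4<\infty$, and that $\rho_0$ and $m$ are bounded. Let $\hat m,\hat v_0,\hat v_1$ be uniformly bounded and converge in probability, in $L_2$ norm, to fixed functions $m^*,v_0^*,v_1^*$.*

*(a) If $\Gamma\neq0$, then $\hat\tau^{\rm dr}$ is consistent when either $m^*=m$ or $(v_0^*,v_1^*)=(v_0,v_1)$.*

*(b) If $\Gamma\ne0$, both equalities hold, and $\|\hat m-m\|_2\|\hat v_g-v_g\|_2=o_p(N^{-1/2})$ for $g=0,1$, then $\sqrt N(\hat\tau^{\rm dr}-\tau)$ is asymptotically normal with mean zero and variance $\mathbb E[(\varphi_1+\tau\varphi_0)^2]/\Gamma^2$.*

*(c) If $e$ is nondecreasing in both $\lambda$ and $y$, then $\Gamma>0$ unless selection is random given $X$.*

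Part (c) covers an agency that favors risky sites, sites with bad records, or both. The analyst does not need to know which, and no propensity score is estimated.

## 3 Numerical Illustration

Let $\lambda$ be standard exponential and $\rho_0=\rho_1=1$, so that the treatment has no effect. Take $1-e(\lambda,y)=\exp(-a\lambda)\,b^y$, and put $A=2+a-b$. Direct integration gives
$$\Pr(G=0)=\frac1A,\qquad \mathbb E[Z(1-G)]=\frac1{A^2},\qquad \mathbb E[Y(1-G)]=\frac b{A^2},\qquad \Gamma=\frac{2(A-b)}{A^3}.$$

We compare (4) with three methods. The first is additive DID, to which the estimators of Li and Li (2019) reduce without covariates. The second is EB with the true prior and the true trend, which imputes $(Y+1)/2$. The third is lagged-outcome adjustment, which imputes $\mathbb E[Z\mid Y,G=0]=(Y+1)/(2+a)$.

**Table 1.** Probability limits of the CMF estimators, computed analytically. The true CMF is 1.

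| Selection on | $(a,b)$ | DID | EB | Lagged outcome | Estimator (4) |
|---|---|---|---|---|---|
| Risk | $(1,1)$ | 1 | 1.200 | 1.800 | 1 |
| Crash record | $(0,1/2)$ | 0.625 | 1 | 1 | 1 |
| Both | $(1,1/2)$ | 0.808 | 1.105 | 1.658 | 1 |

Each extant method is correct under one kind of selection. When both are present, their conclusions range from a 19% reduction in crashes to a 66% increase.

## 4 Discussion

Under the mixed Poisson crash model, assumptions about site selection determine how precisely the CMF can be estimated, but they are not needed to identify it. The estimator $\hat\tau$ is designed to attain the rates, and its weights are not tuned for small samples. Formulas (3) and (4) are better suited to practice.

There are several limitations. First, identification rests on Poisson variation at each site, and on risk changing by a common factor given $X$. Overdispersion between sites is unrestricted, but transient shocks to the risk of a single site are excluded. Second, the multiplicative effect may vary only with $X$.

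Third, the sites must be sampled without regard to their crash counts, as in a full road inventory. In the Pennsylvania rumble strip data, the controls were matched on past accident counts (Ding and Li, 2019), so we do not reanalyze those data.

Finally, the normal approximation in Proposition 5 will be poor when selection is nearly random. Proposition 3(b) shows that no estimator can keep the root-$N$ rate there without further assumptions.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $M$, except that they may also depend on $F$ in the gamma case and on $P$ in Proposition 3.

The lower bounds use the two-point method (Tsybakov, 2009, Chapter 2). For any estimator, the larger of its mean absolute errors under $P$ and $P'$ is at least
$$\tfrac12|\tau(P)-\tau(P')|\,\{1-{\rm TV}(P^N,P'^N)\},$$
and ${\rm TV}(P^N,P'^N)\le\min\{N\,{\rm TV}(P,P'),\sqrt N H(P,P')\}$.

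### Proof of Proposition 1

Let $V=\rho_G\lambda$. For $t\in[0,1]$,
$$\mathbb E[(1-t)^Z1(Y=y,G=g)]=\mathbb E[e^{-tV}1(Y=y,G=g)].$$
By uniqueness of Laplace transforms, the observed law determines the law of $(Y,G,V)$. In the same way, the law of $Y$ determines $F$, and hence the law of $(\lambda,Y)$.

Suppose a second structure, with multipliers $\rho'$, gives the same observed law. Put $a_g=\log(\rho_g/\rho_g')$ and $\lambda'=V/\rho'_G=\lambda e^{a_G}$. By the previous paragraph, $(\lambda',Y)$ and $(\lambda,Y)$ have the same law. In particular, $\mathbb Ee^{-\lambda'}=\mathbb Ee^{-\lambda}$. By Assumption 2, either $a_0=a_1=0$, or $a_0$ and $a_1$ have strictly opposite signs.

In the second case, put $\omega=2\pi/(a_1-a_0)$. Then $e^{i\omega a_0}=e^{i\omega a_1}=:\zeta$, and $\zeta\ne1$ because $0<-a_0/(a_1-a_0)<1$. On $\{Y\ge1\}$ we have $\lambda>0$ and $\lambda'^{i\omega}=\zeta\lambda^{i\omega}$. Equality of the two laws gives
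$$\mathbb E[1(Y=y)\lambda^{i\omega}]=0,\qquad y\ge1 .$$
Multiplying by $y(1-t)^{y-1}$ and summing over $y$ yields $\int_{(0,\infty)}\lambda^{1+i\omega}e^{-t\lambda}\,dF=0$ for $0<t\le1$. The complex measure $\lambda^{1+i\omega}dF$ therefore vanishes, so $\lambda=0$ almost surely. This contradicts Assumption 2. ∎

### Two Lemmas

Let $\varepsilon_N=\sup_r|\hat Q(r)-Q(r)|$, with the supremum over $[1/M,M]^2$. Since $Q(\rho)=0$, we have $Q(\hat r)\le2\varepsilon_N$. We write $Q_P$ when the distribution must be shown.

**Lemma 1.** *For $P,P'\in\mathcal P_M$, the function $Q_P$ is continuous, $\mathbb E\varepsilon_N\le CN^{-1/2}$, and $\sup_r|Q_P(r)-Q_{P'}(r)|\le CH(P,P')$.*

*Proof.* Take $t=1/(6M)$. Then $\binom Zk\le t^{-k}(1+t)^Z$ and $\mathbb E[(1+t)^{2Z}\mid\lambda,Y,G]\le e^{\lambda/2}$. Hence
$$\mathbb E\left[1(Y=y)\binom Zk^2\right]\le(6M)^{2k}\,\mathbb E[e^{-\lambda/2}\lambda^y/y!]\le(6M)^{2k}2^y. \tag{5}$$
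Each $D_{yk}(r)$ is a linear combination of three means that do not depend on $r$. The coefficients are bounded by $M^k$, $M^k$ and $2^{y+k}$. For any function $f$, the expected error of its sample mean is at most $N^{-1/2}\|f\|_{L_2(P)}$. Also, by Cauchy–Schwarz,
$$|\mathbb E_Pf-\mathbb E_{P'}f|\le H(P,P')\{\|f\|_{L_2(P)}+\|f\|_{L_2(P')}\}.$$
All three claims follow because $\sum_{y,k}w^{y+k}\{2(6M^2)^k2^{y/2}+2^{y+k}\}<\infty$. ∎

The next lemma makes Proposition 1 quantitative. Polynomial approximation is a standard tool for mixtures (Wu and Yang, 2020). The additional step here is to find a before count at which the posterior of the risk is concentrated, whatever $F$ may be.

**Lemma 2.** *Let $P\in\mathcal P_M$ and $r\in[1/M,M]^2$. Suppose $d=|\log(r_1/r_0)-\log\tau|>0$, and put $n=\max\{3,\lceil2\pi/d\rceil\}$. Then*
$$Q(r)\ge\exp(-Cn\log^2n).$$
*On $\mathcal P_{M,F}$, the bound improves to $Q(r)\ge\exp(-Cn)$. Moreover, $Q$ vanishes only at $\rho$.*

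*Proof.* Put $a_g=\log(\rho_g/r_g)$, so that $\lambda'=\lambda e^{a_G}$, $d=|a_1-a_0|$ and $e^{a_g}\in[M^{-2},M^2]$.

*Step 1: the common phase is far from one.* By (2),
$$\sum_yw^yD_{y1}(r)=\sum_gu_g(e^{a_g}-1),\qquad u_g=\mathbb E[w^Y\lambda1(G=g)].$$
We have $u_g\le\mathbb E[\lambda e^{-(1-w)\lambda}]\le1$. By Markov's inequality, the event $\{G=g,\ 1/M\le\lambda\le M,\ Y\le2M^2\}$ has probability at least $1/(2M)$, so $u_g\ge c$. Also, $e^{a_g}-1$ equals $a_g$ times a factor in $[M^{-2},M^2]$. Hence, for some $p\in[c,1-c]$,
$$|a_0+p(a_1-a_0)|\le CQ(r). \tag{6}$$

If $Q(r)$ exceeds a small constant times $d$, both bounds hold because $d\ge2\pi/n$. Otherwise, (6) keeps $-a_0/(a_1-a_0)$ inside a fixed compact subset of $(0,1)$. With $\omega=2\pi/d\le n$, we may therefore assume
$$\zeta:=e^{i\omega a_0}=e^{i\omega a_1},\qquad|\zeta-1|\ge c_1>0 .$$

*Step 2: polynomial approximation.* Given a compact interval $J\subset(0,\infty)$ and $A>0$, there is an integer $B=B(J,A)$ with the following property. Some polynomial of degree at most $Bn$, whose absolute coefficients sum to at most $e^{Bn}$, is within $e^{-An}$ of $x^{i\omega}$ on $J$.

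To see this, take $b\ge1$ with $J\subset(0,b]$, and expand $x^{i\omega}=b^{i\omega}(1+u)^{i\omega}$ in $u=x/b-1$. On the unit disc, $|(1+u)^{i\omega}|\le e^{\pi n/2}$, so the same bound holds for every Taylor coefficient. On $J$, we have $|u|\le\sigma$ for some $\sigma<1$. Keeping $ln$ terms gives an error of at most $e^{\pi n/2}\sigma^{ln}/(1-\sigma)$ and a coefficient sum of at most $e^{\pi n/2}2^{ln}$. Now take $l$ large.

Let $S$ be the conjugate of this polynomial for $J_1=[e^{-3},e^3]$ and $A=1$, with constant $B_1$. Choose $A_2$ so that $2e^{(3B_1-A_2)n}\le c_1e^{-B_1n}/8$ for all $n\ge3$. Let $T$ be the polynomial for $J_2=[e^{-3}M^{-2},e^3M^2]$ and $A_2$, with constant $B_2\ge B_1$. Finally, fix an integer $L\ge3(B_1+B_2)$ such that, for all $n\geq3$,
$$4e^{(B_1-L)n}\le1/4,\qquad 8(eM^2)^{B_2n}e^{-Ln}\le c_1e^{-B_1n}/8 .$$
These constants depend only on $M$.

*Step 3: a concentrated posterior.* Let
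$$\Phi(y)=\mathbb E[\lambda^ye^{-\lambda}]=y!\Pr(Y=y),\qquad \ell(y)=\Phi(y+1)/\Phi(y)=\mathbb E[\lambda\mid Y=y].$$
By Cauchy–Schwarz, $\ell$ is nondecreasing. Also, $e^{-M}M^{-y-1}\le\Phi(y)\le y!$. Thus $\ell(0)\ge c$. Since $\ell(y)^y\le\Phi(2y)/\Phi(y)$, we also have $\ell(y)\le Cy^2$ for $y\ge1$.

Consider $K$ consecutive blocks of length $2Ln$, starting at zero. If $\log\ell$ rises by more than one across each block, then $K\le C+2\log(2LnK)$. This fails when $K$ is a large multiple of $\log n$. Hence there is an integer $y_0$ with
$$Ln\le y_0\le Cn\log n,\qquad \ell(y_0+Ln)\le e\,\ell(y_0-Ln). \tag{7}$$

Write $\ell_0=\ell(y_0)$, $x=\lambda/\ell_0$ and $x'=\lambda'/\ell_0$. Let $\nu$ be the law of $x$ given $Y=y_0$. Telescoping the ratios of $\Phi$ and using (7) gives $\int x^{\pm Ln}d\nu\le e^{Ln}$. Therefore
$$\int_{x\notin J_1}\max(1,x)^{Ln/3}\,d\nu\le2e^{-Ln}. \tag{8}$$

*Step 4: one oscillating moment is large.* By (8) and the choice of $S$,
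$$\left|\int x^{i\omega}S(x)\,d\nu-1\right|\le e^{-n}+4e^{(B_1-L)n}\le\tfrac12 .$$
So for some $j\le B_1n$, the integral $I=\int x^{j+i\omega}d\nu$ satisfies $|I|\ge e^{-B_1n}/2$.

Define the positive linear functional
$$\mathcal L[f]=\frac{(y_0+j)!}{\Phi(y_0)\ell_0^{\,j}}\,\mathbb E[1(Y=y_0+j)f].$$
For functions of $x$ alone, $\mathcal L[f]=\int fx^jd\nu$. Since $x'^{i\omega}=\zeta x^{i\omega}$,
$$|\mathcal L[x'^{i\omega}-x^{i\omega}]|=|\zeta-1||I|\ge c_1e^{-B_1n}/2 .$$
Now replace both powers by $T$. When $x\in J_1$, both $x$ and $x'$ lie in $J_2$, and this region contributes an error of at most $2e^{(3B_1-A_2)n}$. By (8), the remaining region contributes at most $8(eM^2)^{B_2n}e^{-Ln}$. Thus
$$|\mathcal L[T(x')-T(x)]|\ge c_1e^{-B_1n}/4 .$$
On the other hand, (2) bounds the left side by $e^{B_2n}\,\Omega\,Q(r)$, where
$$\Omega=\max_{1\le k\le B_2n}\frac{(y_0+j)!\,k!}{\Phi(y_0)\,\ell_0^{\,j+k}\,w^{y_0+j+k}} .$$
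Step 3 gives $\log\Omega\le Cn\log^2n$, which proves the first bound.

If $F$ is gamma with shape $\phi$ and rate $\beta$, then $\ell(y)=(\phi+y)/(1+\beta)$, and (7) holds with $y_0=3Ln$. In this case $\ell_0\ge cn$, $\Phi(y_0)\ge y_0!e^{-Cn}$ and $(y_0+j)!\,k!/y_0!\le(Cn)^{j+k}$. Hence $\Omega\le e^{Cn}$, which proves the second bound.

Finally, $Q(r)=0$ forces $d=0$. Inequality (6) does not require $d>0$, and it then gives $a_0=a_1=0$. ∎

### Proof of Proposition 2

*Upper bounds.* By Lemma 1, $Q(\hat r)\le2N^{-1/4}$ except with probability at most $CN^{-1/4}$. On this event, either $\hat\tau=\tau$ or Lemma 2 gives $n\log^2n\ge c\log N$. For large $N$ it follows that
$$|\log(\hat\tau/\tau)|\le C(\log\log N)^2/\log N .$$
In the gamma case we obtain $n\ge c\log N$ and the bound $C/\log N$. Since $\hat\tau$ and $\tau$ lie in $[M^{-2},M^2]$, the upper bounds follow.

*A pair of populations.* Take any $(\lambda,Y,W)$ with $Y\mid\lambda\sim{\rm Poisson}(\lambda)$ and $W$ binary, and let $1<q\le2$. Define two populations:

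- Under $P$, let $G=W$ and $\rho=(q,1)$, so that $\tau=1/q$.
- Under $P'$, let $G=1-W$ and $\rho=(1,q)$, so that $\tau=q$.

In both, the after count is Poisson with mean $V=\lambda q^{1-W}$. Hence
$${\rm TV}(P,P')\le\sum_y\big\|\Pr(Y=y,W=1,V\in\cdot)-\Pr(Y=y,W=0,V\in\cdot)\big\|_1 . \tag{9}$$

*Lower bound in (a).* Let $K\ge2$ and $q=K^{1/(2K)}$. For $b=(b_0,\dots,b_{K-1})\in\{0,1\}^K$, put $\lambda(b)=q^{\sum_lb_l}$. Draw a vector $B$ with
$$\Pr(B=b)\propto e^{\lambda(b)}\prod_{l=0}^{K-1}q^{-lb_l},$$
and set $\lambda=\lambda(B)\in[1,\sqrt K]$. Given $B$, draw $Y\sim{\rm Poisson}(\lambda)$. Then
$$\Pr(B=b,Y=y)\propto\frac1{y!}\prod_{l=0}^{K-1}q^{(y-l)b_l}. \tag{10}$$
Given $Y=y<K$, the coordinates of $B$ are independent and $B_y$ is a fair coin.

Set $W=B_Y$ if $Y<K$, and let $W$ be an independent fair coin otherwise. On $\{Y=y\}$ with $y<K$, the mean $V=q^{1+\sum_{l\ne y}B_l}$ is independent of $W$. These terms of (9) vanish, so
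$${\rm TV}(P,P')\le\Pr(Y\ge K)\le\mathbb E\lambda^K/K!\le(e/\sqrt K)^K .$$

We next check that $P,P'\in\mathcal P_M$. Summing (10) over $b$ gives, for $y\ge1$,
$$\frac{y\Pr(Y=y)}{\Pr(Y=y-1)}=\frac{1+q^y}{1+q^{y-K}}\le3\sqrt y .$$
For $y\le K$, the inequality follows from $q^{2y}=K^{y/K}\le1+y$, which holds by convexity. For $y>K$, the ratio is at most $q^K=\sqrt K$.

Therefore $\Pr(Y=0)\ge c_0:=(\sum_y3^y/\sqrt{y!})^{-1}$ and $\mathbb E[\lambda\mid Y=0]\le3$. Given $Y=0$, the coin $W$ is fair, and $\lambda>12$ has probability at most $1/4$. Thus $\Pr(W=g,\ 1\le\lambda\le12)\ge c_0/4$. Both laws belong to $\mathcal P_M$ when $M\ge\max(12,4/c_0)$.

Take $K=\lceil6\log N/\log\log N\rceil$. Then $N\,{\rm TV}(P,P')\to0$, while
$$q-1/q\ge2\log q=(\log K)/K\asymp(\log\log N)^2/\log N .$$

*Lower bound in (b).* Given $Y=y$, the density of $\log\lambda$ is
$$f(x)\propto\exp\{(\phi+y)x-(1+\beta)e^x\}.$$
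Let $n$ be a large integer, and consider the region $y\le n$, $x\le\log n$. There, $|f(x+z)|\le f(x)e^{C_0n|z|}$ for complex $|z|\le2$, where $C_0$ depends only on $F$.

Put $h=e^{-2C_0}/(2n)$, $q=e^h$ and $\nabla f(x)=f(x)-f(x-h)$. For $1\le j\le n$, Cauchy's estimate with radius $j/n$ gives
$$|\nabla^jf(x)|\le h^j\sup_{[x-jh,x]}|f^{(j)}|\le h^jj!\,(n/j)^je^{2C_0j}f(x)\le2^{-j}f(x).$$
Define $u=\frac12\sum_{j=0}^{n-1}(\nabla/2)^jf$. In the region, $f/3\le u\le2f/3$, and
$$|f(x)-u(x)-u(x-h)|=|(\nabla/2)^nf(x)|\le4^{-n}f(x).$$

Let $\Pr(W=0\mid\lambda,Y)$ equal $u/f$ in the region and $1/2$ elsewhere. Both selection rules then lie in $[1/3,2/3]$, so $P,P'\in\mathcal P_{M,F}$ for large $M$. Given $Y=y\le n$, the subdensities of $\log V$ at $x\le\log n$ are $f(x)-u(x)$ on $\{W=1\}$ and $u(x-h)$ on $\{W=0\}$. By (9),
$${\rm TV}(P,P')\le4^{-n}+\Pr(Y>n)+\Pr(q\lambda>n)\le Ce^{-cn}.$$
Take $n$ to be a large multiple of $\log N$. Then $N\,{\rm TV}(P,P')\to0$ and $q-1/q\asymp1/\log N$. ∎

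### Proof of Proposition 3

*Part (a).* By (2), the derivative of $D_{yk}$ with respect to $\log r_g$ at $r=\rho$ is
$$-\mathbb E[1(Y=y,G=g)\lambda^k]/(k-1)! .$$
Suppose all these gradient vectors are proportional. Then, for some constant $p$,
$$\int\lambda^{y+k}e^{-\lambda}\{e(\lambda,y)-p\}\,dF=0,\qquad y\ge0,\ k\ge1 .$$
For each $y$, the signed measure $\lambda^{y+1}e^{-\lambda}\{e(\lambda,y)-p\}dF$ has an exponential moment, and all its moments vanish. It is therefore zero, and selection is random. Under the hypothesis of (a), some two of the functions $D_{yk}$ thus have an invertible Jacobian at $\rho$. By (5), this Jacobian is jointly continuous in $r$ and in the law $P'\in\mathcal P_M$.

We claim that $Q_{P'}(r)\ge c\|r-\rho(P')\|$ for all $r$ and all $P'\in\mathcal P_M$ near $P$. If not, there are $P_j\to P$ and $r^{(j)}\ne\rho(P_j)$ with
$$Q_{P_j}(r^{(j)})=o(\|r^{(j)}-\rho(P_j)\|).$$
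By Lemma 1, $Q_P$ tends to zero along both $r^{(j)}$ and $\rho(P_j)$. By Lemma 2 and compactness, both sequences tend to $\rho(P)$. A first-order expansion of the two chosen functions about $\rho(P_j)$ then contradicts the display.

The claim and $Q_{P'}(\hat r)\le2\varepsilon_N$ prove (a).

*Upper bound in (b).* Let $p_g=\Pr(G=g\mid\lambda>0)$ and $\alpha_g=\rho_g/r_g$. Under random selection,
$$D_{0k}(r)=\frac{\Phi(k)}{k!}\Big(\sum_gp_g\alpha_g^k-1\Big).$$
Combining $k=1$ and $k=2$ gives $\sum_gp_g(\alpha_g-1)^2\le CQ_P(r)$. If $H(P,P')\le N^{-1/2}$ and the data come from $P'$, Lemma 1 bounds both $Q_P(\hat r)$ and $Q_P(\rho(P'))$ by $2\varepsilon_N+CN^{-1/2}$. Taking square roots and expectations gives the rate $N^{-1/4}$.

*Lower bound in (b).* For small $h>0$, construct $P_h$ as follows. Draw $U\sim F$ and, independently, $W\sim{\rm Bernoulli}(p_1)$. Put $\gamma_g=1+h(g-p_1)$ and $\lambda=U\gamma_W$, and draw $Y\sim{\rm Poisson}(\lambda)$. Given $(U,Y)$, couple $G$ maximally with $W$, subject to $G\sim{\rm Bernoulli}(p_1)$. Use the multipliers $\rho_g/\gamma_g$. Sites with $U=0$ are generated as under $P$.

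Then $P_h\in\mathcal P_M$ for small $h$. Its CMF is $\tau\gamma_0/\gamma_1$, which differs from $\tau$ by at least $ch$.

Condition on $U=u>0$, identifying $U$ with $\lambda$ under $P$. Let $L_g=\gamma_g^Ye^{-u(\gamma_g-1)}$ and $\bar L=p_0L_0+p_1L_1$. The coupling satisfies
$$\Pr(G=g,W=1-g\mid U,Y)=p_0p_1(L_{1-g}-L_g)_+/\bar L .$$
When $G=W$, the after count has mean $\rho_Gu$, exactly as under $P$. The likelihood ratio of $(Y,G,Z)$ is therefore
$$\bar L+p_{1-G}(L_{1-G}-L_G)_+(\Lambda_G-1),$$
where $\Lambda_g$ is the likelihood ratio of ${\rm Poisson}(\rho_gu\gamma_{1-g}/\gamma_g)$ to ${\rm Poisson}(\rho_gu)$ at $Z$.

Under $P$, given $U=u$, we have $\mathbb E[L_gL_{g'}]=\exp\{uh^2(g-p_1)(g'-p_1)\}$. The linear term of this exponential vanishes when averaged with weights $p_gp_{g'}$. Hence
$$\mathbb E(\bar L-1)^2\le u^2h^4e^{uh^2},\qquad \mathbb E(L_1-L_0)^2\le4uh^2e^{uh^2},\qquad \mathbb E(\Lambda_G-1)^2\le Cuh^2e^{Cuh^2}.$$
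Under $P$, the count $Y$ is independent of $(G,Z)$ given $U$. The conditional chi-squared divergence is thus at most $Cu^2h^4e^{Cuh^2}$. Integrating over $U$ and then discarding it gives
$$H(P,P_h)^2\le\chi^2(P_h,P)\le Ch^4 .$$
Taking $h$ to be a small multiple of $N^{-1/4}$ completes the proof. ∎

### Proof of Proposition 4

The multipliers cancel in $k_g$, so
$$k_g=\frac{\mathbb E[\lambda^21(G=g)]}{\{\mathbb E[\lambda1(G=g)]\}^2},\qquad k_*=\frac{\mathbb E\lambda^2}{(\mathbb E\lambda)^2}.$$
It follows that
$$k_1s^2+k_0(1-s)^2=k_*,\qquad t:=k_1s-k_0(1-s)=\kappa/\mathbb E\lambda .$$
Squaring $t$ and using the first identity gives $t^2=\Delta$. Also, $s=(k_0+t)/(k_0+k_1)$. Substitution in (1) proves (3).

On $\mathcal P_M^+$, each of the six sample moments has variance at most $C/N$. The quantities $\mathbb EY$, $\mathbb E[Z1(G=g)]$ and $k_0+t=s(k_0+k_1)$ are bounded away from zero and infinity. Let $\delta$ be the largest error among the six moments. By Chebyshev's inequality, $\delta$ is below a small constant except with probability $O(1/N)$. On that event, $|\hat\Delta-\Delta|\le C\delta$, and
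$$|\hat\tau^+-\tau|\le C\delta+C\left|\sqrt{\max(\hat\Delta,0)}-t\right|\le C\delta+C\min\{\sqrt\delta,\ \delta/t\}.$$
Since $\kappa$ is bounded, taking expectations gives the upper bound.

For the lower bound, use the pair $P,P_h$ from Proposition 3(b) with $U\equiv1$, $p_1=1/2$ and $\rho=(1,1)$. Under $P$, we have $\kappa=0$. Under $P_h$, we have $\Pr(G\ne W)=O(h)$, so $\mathbb E[\lambda^k\mid G=g]=\gamma_g^k+O(h^2)$ for $k=1,2$. Hence $\kappa=h+O(h^2)>0$. Both laws belong to $\mathcal P_M^+$ for small $h$, and the bound $cN^{-1/4}$ follows. ∎

### Proof of Proposition 5

Let $\psi_g=\mathbb E\varphi_g(m,v_g)$. The second term of $\varphi_g$ has mean zero by the definition of $m$. Thus
$$\psi_g=\mathbb E[\rho_g(X)\lambda1(G=g)\{Y-m(X)\}].$$
Since $\mathbb E[\lambda Y\mid X]=\mathbb E[\lambda^2\mid X]=m(X)\mu(X)$, we have $\mathbb E[\lambda\{Y-m(X)\}\mid X]=0$. Therefore $\psi_1=\tau\Gamma$ and $\psi_0=-\Gamma$. For any bounded functions $\tilde m$ and $\tilde v_g$, conditioning on $X$ gives
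$$\mathbb E\varphi_g(\tilde m,\tilde v_g)-\psi_g=\mathbb E[\mu\,(m-\tilde m)(v_g-\tilde v_g)]. \tag{11}$$
Here $\mu\le m$ is bounded.

The variables $Z(Y+1)$ and $Y(Y+1)$ are square integrable. By dominated convergence, $\varphi_g(\hat m,\hat v_g)$ tends to $\varphi_g(m^*,v_g^*)$ in $L_2$, in probability. Apply Chebyshev's inequality within each fold, given the other folds. It shows that the centered sample means of these two functions differ by $o_p(N^{-1/2})$.

Under (a), the bias (11) tends to zero. The numerator and denominator of (4), each divided by $N$, tend to $\tau\Gamma$ and $-\Gamma$, which proves consistency. Under (b), the bias is $o_p(N^{-1/2})$, so
$$\sqrt N(\hat\tau^{\rm dr}-\tau)=\frac1{\Gamma\sqrt N}\sum_{i=1}^N\{\varphi_{1i}(m,v_1)+\tau\varphi_{0i}(m,v_0)\}+o_p(1).$$
The summands have mean zero, and the central limit theorem applies.

For (c), fix $X$, and let a star denote the law weighted by $\lambda/\mu(X)$. Under this law, $Y\mid\lambda$ is still Poisson and $\mathbb E^*Y=m(X)$. Hence $\Gamma=\mathbb E[\rho_0\,\mu\,{\rm Cov}^*(G,Y)]$. With $\bar e(\lambda)=\mathbb E[e(\lambda,Y)\mid\lambda]$,
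$${\rm Cov}^*(G,Y)=\mathbb E^*\big[{\rm Cov}\{e(\lambda,Y),Y\mid\lambda\}\big]+{\rm Cov}^*\{\bar e(\lambda),\lambda\}.$$
The Poisson family is stochastically increasing, so $\bar e$ is nondecreasing. Both terms are therefore nonnegative. The first vanishes only if $e(\lambda,\cdot)$ is constant for almost every $\lambda>0$. The second vanishes only if $\bar e$ is almost surely constant on $\{\lambda>0\}$. So $\Gamma=0$ only if selection is random given $X$. ∎
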